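\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\st}{\mathsf{s}}
\newcommand{\en}{\mathsf{e}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Intv}{\mathit{Intv}}
\newcommand{\Open}{\mathsf{Open}}
\newcommand{\cov}{\mathit{cov}}
\newcommand{\out}{\mathit{out}}
\newcommand{\rel}{\mathit{rel}}
\newcommand{\op}[2]{\mathopen{]}#1,#2\mathclose{[}}

\title{Future timeline-based planning over dense time with open intervals:\\ undecidability and a decidability threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In timeline-based planning, the behavior of a set of state variables is constrained by synchronization rules. Over dense time, plan existence is known to be undecidable even for one state variable under the future semantics of the trigger rules. The known proof forces events to lie exactly one time unit apart. We show that exact timing is unnecessary. The problem remains undecidable for one state variable when all intervals are open and every trigger rule has no disjunction, one existential quantifier, and two strict inequalities with constants at most~$3$. We then classify the future problem with open intervals by the number $m$ of state variables, the number $w$ of quantifiers per existential statement of a trigger rule, and the largest finite interval endpoint $c$. For $m,w,c\geq 1$, it is decidable if and only if $m=1$, $c=1$, and $w\leq 2$.
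\end{abstract}

\section{Introduction}

\emph{Timeline-based planning} (TP) describes a system by a set of \emph{state variables}~\cite{Mus94,COU16}. Each variable evolves along a \emph{timeline}, a finite sequence of \emph{tokens}, and each token records a value and how long that value is held. Timelines are related by \emph{synchronization rules}. A \emph{trigger rule} demands, for every token with a given value, some witness tokens at prescribed distances. A \emph{trigger-less rule} demands such witnesses once. The TP problem asks whether all the rules can be met.

Over discrete time the problem is $\mathbf{EXPSPACE}$-complete~\cite{GMCO17}, while over dense time it is undecidable~\cite{BMMP18a,BMMPW20}. Bozzelli, Molinari, Montanari, and Peron~\cite{BMMP18b} recovered decidability by combining two restrictions. Under the \emph{future semantics}, no witness starts before its trigger. In a \emph{simple} rule, each witness occurs in at most one interval atom. Other semantics, based on choosing the closest witnesses, are studied in~\cite{BMP19,BMP22}.

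The result closest to ours is the theorem of the same four authors~\cite{BMMP19} (see also~\cite{BMP22}) that the future semantics alone is not enough. Future TP is undecidable with one state variable and with intervals in $\Intv_{(0,\infty)}$, that is, with one-sided bounds. Their reduction conjoins the bounds $\leq 1$ and $\geq 1$ to obtain equalities. It uses disjunctive rules with up to four atoms per statement, which copy both endpoints of a token exactly one time unit ahead. An arbitrarily small timing error therefore destroys the plans it describes.

One may hope that strict inequalities restore decidability, as forbidding punctual constraints does for metric temporal logic~\cite{AFH96}. Strict constraints survive the insertion of very short tokens, and machines with insertion errors typically have a decidable reachability problem~\cite{OW07}. In this paper, we show that the hope is justified only in one small case.

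\begin{itemize}
\item Future TP with one state variable is undecidable even if every trigger rule is a \emph{containment rule}: ``every $u$-token, delayed by $k$, lies strictly inside a $v$-token'', with $k\in\{1,2,3\}$ (Theorem~\ref{thm:main}). Such a rule has no disjunction, one quantifier, and two strict atoms. Its intervals can be taken either open or in $\Intv_{(0,\infty)}$, so the theorem of~\cite{BMMP19} follows. Two atoms are necessary, because rules with one atom per statement are simple.
\item Suppose that all intervals are open. Allow $m\geq1$ state variables, $w\geq1$ quantifiers per existential statement of a trigger rule, and finite interval endpoints up to $c\geq1$. Then future TP is decidable exactly when $m=1$, $c=1$, and $w\leq2$ (Corollary~\ref{cor:class}).
\end{itemize}

The reduction of~\cite{BMMP19} has $m=w=c=1$. By the second result, no reduction with these parameters can use only open intervals, so our use of a larger constant is unavoidable. The main idea of our reductions is that an insertion error need not be detected where it occurs. We let the inserted tokens create obligations for a \emph{later} time, and these contradict an obligation already created by an earlier token.

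Undecidability without exact timing was established for timed and hybrid automata by Henzinger and Raskin~\cite{HR00}, and for universality of open timed automata over strongly monotonic time by Ouaknine and Worrell~\cite{OW03}. Krishna, Madnani, Nag, and Pandya~\cite{KMNP24} study one-variable TPTL with open constraints. Over finite words, its future fragment is decidable and non-primitive recursive, and their undecidability proof uses past modalities. We borrow the classical device of storing successive configurations in successive time windows~\cite{AD94}, and from~\cite{BMMP19} the idea of constraining both endpoints of one witness. Our decidability proof uses Higman's lemma, as do those for one-clock alternating timed automata~\cite{OW07,LW08}, and it uses monotone bijections of time that commute with the unit shift, as in~\cite{BL12}.

\section{Preliminaries}

Let $\Intv$ be the set of intervals of non-negative reals with endpoints in $\mathbb{N}\cup\{\infty\}$. The subset $\Intv_{(0,\infty)}$ consists of those that are unbounded or contain $0$. An interval is \emph{open} if it has the form $\op{a}{b}$ with $a<b\leq\infty$.

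\subsection{The TP problem}

We use the framework of~\cite{COU16,BMMP19}.

\begin{definition}
A \emph{state variable} $x=(V_x,T_x,D_x)$ consists of a finite set $V_x$ of values, a transition function $T_x:V_x\to2^{V_x}$, and a constraint function $D_x:V_x\to\Intv$. A \emph{timeline} for $x$ is a non-empty finite sequence $(v_0,d_0)\cdots(v_n,d_n)$ of \emph{tokens} with $d_i\in D_x(v_i)$ for all $i$ and $v_{i+1}\in T_x(v_i)$ for $i<n$. The $i$-th token $\tau$ has start time $\st(\tau)=\sum_{h<i}d_h$ and end time $\en(\tau)=\st(\tau)+d_i$. A \emph{multi-timeline} assigns a timeline to each state variable.
\end{definition}

By a token we always mean an occurrence in a timeline, and $\sigma<\tau$ means that $\sigma$ occurs before $\tau$ in the same timeline. We also regard $\tau$ as the closed interval $[\st(\tau),\en(\tau)]$, and we write $\tau+k$ for its translate by $k$. All durations in this paper are positive. Note that an interval of positive length is included in at most one token of a timeline.

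\begin{definition}
Let $o,o'$ be token names, $e,e'\in\{\st,\en\}$, $I\in\Intv$, and $n\in\mathbb{N}$. The \emph{interval atom} $o\leq^{e,e'}_I o'$ states that $e'(o')-e(o)\in I$. The \emph{time-point atoms} $o\leq^e_I n$ and $n\leq^e_I o$ state that $n-e(o)\in I$ and $e(o)-n\in I$, respectively. An \emph{existential statement} has the form
\[
\exists o_1[x_1=v_1]\cdots\exists o_n[x_n=v_n].\,\mathcal{C},
\]
where $\mathcal{C}$ is a conjunction of atoms. It holds if each $o_i$ can be assigned a token with value $v_i$ in the timeline for $x_i$ so that $\mathcal{C}$ is true. These tokens, which need not be distinct, are its \emph{witnesses}.
\end{definition}

\begin{definition}
A \emph{trigger-less rule} $\top\to\mathcal{E}_1\vee\dots\vee\mathcal{E}_k$ has no free names, and it holds if some existential statement $\mathcal{E}_i$ holds. In a \emph{trigger rule} $o_0[x_0=v_0]\to\mathcal{E}_1\vee\dots\vee\mathcal{E}_k$, only $o_0$ may be free. The rule holds if, whenever $o_0$ is assigned a token of $x_0$ with value $v_0$ (the \emph{trigger}), some $\mathcal{E}_i$ holds. It holds \emph{under the future semantics} if the witnesses can always be chosen to start no earlier than the trigger.
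\end{definition}

A \emph{domain} $P=(SV,R)$ consists of finitely many state variables and rules. A \emph{plan} is a multi-timeline satisfying all the rules. A \emph{future plan} is a plan that satisfies the trigger rules under the future semantics. The \emph{future TP problem} asks whether a given domain has a future plan.

\subsection{Open domains and containment rules}

\begin{definition}
A domain is \emph{open} if all the intervals in its atoms and constraint functions are open. The class $\Open(m,w,c)$ consists of the open domains with at most $m$ state variables, at most $w$ quantifiers in each existential statement of a trigger rule, and all finite interval endpoints at most $c$.
\end{definition}

The class places no bound on the number of quantifiers in trigger-less rules, or on the constants $n$ in time-point atoms.

\begin{lemma}\label{lem:stable}
Let $\pi$ be a future plan of an open domain with one state variable. There is $\varepsilon>0$ such that moving each end time of $\pi$ by less than $\varepsilon$ yields a future plan.
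\end{lemma}

\begin{proof}
Fix witnesses for each trigger-less rule, and for each trigger of each trigger rule. The atoms they satisfy, together with the duration constraints, form a finite system of strict linear inequalities in the end times. Its solution set is open. The future condition says only that each witness is the trigger or a later token, so it does not depend on the end times.
\end{proof}

For an integer $k\geq1$, put
\[
\cov_k(o,o')\;:=\;o\leq^{\st,\st}_{\op{0}{k}}o'\;\wedge\;o\leq^{\en,\en}_{\op{k}{\infty}}o'.
\]
The \emph{containment rule} $u\Rightarrow_k v$, with \emph{delay} $k$, for a state variable $x$ is
\[
o[x=u]\to\exists o'[x=v].\,\cov_k(o,o').
\]
For tokens $\tau,\tau'$ of one timeline, $\cov_k(\tau,\tau')$ holds iff $\tau+k$ lies in the interior of $\tau'$. Indeed, $\en(\tau')>\en(\tau)+k$ already implies $\tau<\tau'$, and hence $\st(\tau')>\st(\tau)$. For the same reason the future condition is automatic, and replacing $\op{0}{k}$ by $[0,k\mathclose{[}\in\Intv_{(0,\infty)}$ gives an equivalent rule.

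\section{Undecidability of the future TP problem with open intervals}

This section proves the following two results.

\begin{theorem}\label{thm:main}
Future TP with one state variable $x$ is undecidable even if every trigger rule is a containment rule with delay in $\{1,2,3\}$, every duration constraint is $\op{0}{\infty}$, and the only other rules are two of the form $\top\to\exists o[x=v].\top$. The intervals can be taken all open, or all in $\Intv_{(0,\infty)}$.
\end{theorem}

\begin{theorem}\label{thm:three}
Future TP is undecidable for each of $\Open(1,1,2)$, $\Open(2,1,1)$, and $\Open(1,3,1)$.
\end{theorem}

We reduce from the emptiness problem for \emph{trellis automata}, also known as one-way real-time cellular automata. Such an automaton is a tuple $\A=(Q,Q_0,g,F)$, where $Q$ is finite, $Q_0,F\subseteq Q$, and $g:Q\times Q\to Q$. For $n\geq1$, let
\[
g(q_0q_1\cdots q_n)=g(q_0,q_1)\,g(q_1,q_2)\cdots g(q_{n-1},q_n).
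\]
The language $L(\A)$ consists of the words $u\in Q_0^+$ such that the single letter $g^{|u|-1}(u)$ is in $F$. It is undecidable whether $L(\A)=\emptyset$~\cite{CGS86}. This also follows from Post's correspondence problem, since trellis automata effectively recognize intersections of linear context-free languages~\cite{Okh04}. The usual definition includes a map from an input alphabet to $Q$. We have replaced that map by its image $Q_0$, which does not affect emptiness.

\begin{proposition}\label{prop:red}
From a trellis automaton $\A$ one can construct in polynomial time a domain $P_1$ of the form in Theorem~\ref{thm:main}, and domains $P_2\in\Open(1,1,2)$, $P_3\in\Open(2,1,1)$, and $P_4\in\Open(1,3,1)$, each of which has a future plan iff $L(\A)\neq\emptyset$.
\end{proposition}

\begin{proof}
The four domains share a state variable $x$ and some of their rules. They differ in how they exclude insertions.

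\paragraph{Definition of $x$.}
A \emph{cell value} is a tuple $a=(q,\iota,\ell,r,\chi)\in Q\times\{0,1\}^4$ such that
\[
\iota=1\ \text{ implies }\ q\in Q_0,\qquad\qquad \ell=r=1\ \text{ implies }\ q\in F.
\]
We write $q(a),\iota(a),\dots$ for its components. The bit $\iota$ marks the input row, $\ell$ and $r$ mark the left and right ends of a row, and $\chi$ is a \emph{color}. A cell value is \emph{inner} if $\ell=r=0$. Let $C$ be the set of cell values.

We use four further values $\triangleright,\square,\beta_0,\beta_1$, and a set $\Lambda$ of \emph{link values} of two kinds.
\begin{itemize}
\item A pair $(a,b)\in C\times C$ is a link value if $\iota(a)=\iota(b)$, $r(a)=\ell(b)=0$, $\chi(a)\neq\chi(b)$, and the tuple
\[
\out(a,b):=\bigl(g(q(a),q(b)),\,0,\,\ell(a),\,r(b),\,\chi(b)\bigr)
\]
belongs to $C$.
\item A pair $(a,\square)$ with $a\in C$ and $r(a)=1$ is a \emph{terminal} link value, and $\out(a,\square):=\square$.
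\end{itemize}
Let $x=(V,T,D)$, where $V=C\cup\Lambda\cup\{\triangleright,\square,\beta_0,\beta_1\}$, $D(v)=\op{0}{\infty}$ for all $v$, and
\begin{align*}
T(\triangleright)&=\{a\in C:\iota(a)=\ell(a)=1\},\\
T(a)&=\Lambda\cap(\{a\}\times V)&&\text{for }a\in C,\\
T((a,b))&=\{b\}&&\text{for }(a,b)\in\Lambda,\\
T(\square)=T(\beta_0)=T(\beta_1)&=C\cup\{\square,\beta_0,\beta_1\}.
\end{align*}
A \emph{cell} is a token with a cell value, and a \emph{link} is a token with a link value. A \emph{row} is a sequence of consecutive tokens with values
\[
a_0,\ (a_0,a_1),\ a_1,\ \dots,\ (a_{n-1},a_n),\ a_n,
\]
where $n\geq0$, all $a_i\in C$, and $\ell(a_0)=r(a_n)=1$. The row \emph{spells} $q(a_0)\cdots q(a_n)$.

\paragraph{The common rules.}
Each domain has a \emph{period} $p$, which is $2$ for $P_1$ and $1$ for the others. Each domain contains the rules
\begin{gather}
\top\to\exists o[x=\triangleright].\top,\qquad \top\to\exists o[x=\square].\top,\label{r:goal}\\
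(a,b)\Rightarrow_p\out(a,b)\qquad\text{for all }(a,b)\in\Lambda.\label{r:fwd}
\end{gather}
Rules~\eqref{r:fwd} produce the cells of the next row, but they allow extra cells in between. We isolate two conditions on a timeline for $x$.
\begin{itemize}
\item[(F)] For each link $\lambda$ with value $(a,b)$, the interval $\lambda+p$ is included in a token with value $\out(a,b)$.
\item[(B)] For no inner cell $\gamma$ does $\gamma+p$ include three consecutive tokens that are a link, a cell, and a link.
\end{itemize}
Condition (F) follows from~\eqref{r:fwd}. The remaining rules of each domain will enforce (B).

\begin{claim}\label{cl:sound}
If a timeline for $x$ satisfies~\eqref{r:goal}, (F), and (B), then $L(\A)\neq\emptyset$.
\end{claim}

\noindent\emph{Proof of the claim.}
The value $\triangleright$ has no predecessor under $T$, so it is the value of the first token. Cells and links then alternate until a terminal link is followed by $\square$. The timeline does not stop earlier, because $\square$ occurs in it. This gives a row in which $\iota=1$ throughout, so the row spells a word $u\in Q_0^+$.

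We show that if some row spells a word $u'$ with $|u'|\geq2$, then some row spells $g(u')$. Let $\gamma_0,\lambda_1,\gamma_1,\dots,\lambda_n,\gamma_n$ be a row spelling $u'$, and let $a_i$ be the value of $\gamma_i$. By (F), for $1\leq i\leq n$ there is a cell $\gamma'_i\supseteq\lambda_i+p$ with value $a'_i=\out(a_{i-1},a_i)$.

Fix $1\leq i<n$, and note that $\gamma_i$ is inner. The cells $\gamma'_i$ and $\gamma'_{i+1}$ are distinct, since their colors are $\chi(a_i)\neq\chi(a_{i+1})$. Hence $\gamma'_i<\gamma'_{i+1}$, and every token strictly between them is included in
\[
[\en(\lambda_i)+p,\ \st(\lambda_{i+1})+p]=\gamma_i+p.
\]
Since $r(a'_i)=r(a_i)=0$, the cell $\gamma'_i$ is followed by a non-terminal link and then by a cell. If that cell were not $\gamma'_{i+1}$, it would be followed by a second link before $\gamma'_{i+1}$, contrary to (B). So exactly one token, a link, separates $\gamma'_i$ from $\gamma'_{i+1}$. As $\ell(a'_1)=\ell(a_0)=1$ and $r(a'_n)=r(a_n)=1$, the tokens from $\gamma'_1$ to $\gamma'_n$ form a row, which spells $g(u')$.

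By induction, some row spells the single letter $g^{|u|-1}(u)$. Its only cell has $\ell=r=1$, so this letter is in $F$. Thus $u\in L(\A)$.\hfill$\triangleleft$

\paragraph{The timeline of an accepted word.}
Conversely, let $u\in L(\A)$ have length $M+1$. For $0\leq n\leq M$, write $g^n(u)=u^n_0\cdots u^n_{M-n}$, and for $0\leq i\leq M-n$ put
\[
a^n_i=\bigl(u^n_i,\ [n=0],\ [i=0],\ [i=M-n],\ (n+i)\bmod2\bigr),
\]
where brackets denote truth values. These tuples are cell values. For $i<M-n$, the pair $(a^n_i,a^n_{i+1})$ is a link value and $\out(a^n_i,a^n_{i+1})=a^{n+1}_i$.

Choose $\frac12<\rho_0<\dots<\rho_M<1$, let $\delta=1/(4M+8)$, and define
\[
J(n,j,\rho)=\bigl[\,np+(j+2-\rho)\delta,\ \ np+(j+2+\rho)\delta\,\bigr].
\]
We call $j$ the \emph{center} and $\rho$ the \emph{radius} of this interval. Note that $J(n,j,\rho)+p=J(n+1,j,\rho)$. \emph{Stage} $n$ consists of the following tokens, for $0\leq i\leq M-n$ (see Figure~\ref{fig:rows}):
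\begin{itemize}
\item a cell $\gamma^n_i$ with value $a^n_i$, occupying $J(n,\,n+2i,\,\rho_n)$;
\item a link $\lambda^n_i$ occupying $J(n,\,n+2i+1,\,1-\rho_n)$, with value $(a^n_i,a^n_{i+1})$ if $i<M-n$, and $(a^n_i,\square)$ if $i=M-n$.
\end{itemize}
These tokens abut, and they lie in $\op{np}{np+\frac12}$. We complete them to a timeline $\pi_u$ with a $\triangleright$-token before stage $0$, one $\square$-token between any two successive stages, and a last $\square$-token that ends at time $(M+2)p$. Clearly $\pi_u$ respects $T$ and satisfies~\eqref{r:goal}.

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=1.6cm,y=0.9cm]
\foreach \j in {0,2,4}{
  \draw[fill=black!15] (\j-0.6,2) rectangle (\j+0.6,2.5);
  \draw (\j+0.6,2) rectangle (\j+1.4,2.5);}
\foreach \j in {1,3}{
  \draw[fill=black!15] (\j-0.7,1) rectangle (\j+0.7,1.5);
  \draw (\j+0.7,1) rectangle (\j+1.3,1.5);
  \draw[->] (\j,2) -- (\j,1.5);}
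\draw[fill=black!15] (1.2,0) rectangle (2.8,0.5);
\draw (2.8,0) rectangle (3.2,0.5);
\draw[->] (2,1) -- (2,0.5);
\node[left] at (-0.8,2.25) {stage $0$};
\node[left] at (-0.8,1.25) {stage $1$};
\node[left] at (-0.8,0.25) {stage $2$};
\end{tikzpicture}
\caption{The stages of $\pi_u$ for $M=2$, with stage $n$ moved back by $np$. Cells are shaded and links are white. Each non-terminal link falls strictly inside a cell of the next stage. Each inner cell falls strictly inside a cell two stages later.}
\label{fig:rows}
\end{figure}

\begin{claim}\label{cl:layout}
The timeline $\pi_u$ has the following properties.
\begin{enumerate}
\item[(a)] The interval $\lambda^n_i+p$ lies in the interior of $\gamma^{n+1}_i$ if $i<M-n$, and in the interior of a $\square$-token if $i=M-n$. Hence $\pi_u$ satisfies~\eqref{r:fwd}.
\item[(b)] If $\gamma^n_i$ is inner, then $\gamma^n_i+2p$ lies in the interior of $\gamma^{n+2}_{i-1}$.
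\item[(c)] If $\gamma^n_i$ is inner, then $\st(\gamma^{n+1}_{i-1})<\st(\gamma^n_i)+p$ and $\en(\gamma^{n+1}_i)>\en(\gamma^n_i)+p$.
\end{enumerate}
\end{claim}

\noindent\emph{Proof of the claim.}
In (a) with $i<M-n$, the two intervals have the same center, and $1-\rho_n<\rho_{n+1}$. For $i=M-n$, the shifted link lies in $\op{(n+1)p}{(n+1)p+\frac12}$ and has center $2M-n+1$. The last token of stage $n+1$, if this stage exists, has center $2M-n$. Both radii are less than $\frac12$, so the shifted link starts strictly after that token ends.

The cell $\gamma^n_i$ is inner iff $1\leq i\leq M-n-1$, so the cells named in (b) and (c) exist. In (b) both centers are $n+2i$, and $\rho_n<\rho_{n+2}$. In (c) the two cells of stage $n+1$ have centers $n+2i-1$ and $n+2i+1$, and $\rho_n<1$.\hfill$\triangleleft$

\medskip
For each domain it remains to give rules that imply (B), and to obtain a future plan from $\pi_u$.

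\paragraph{Trigger rules for $P_1$: containment rules only.}
Here $p=2$. We add the rules
\begin{align}
(a,b)&\Rightarrow_1\beta_{\chi(a)}&&\text{for all }(a,b)\in\Lambda,\label{r:one}\\
a&\Rightarrow_3\beta_{\chi(a)}&&\text{for all inner }a\in C.\label{r:three}
\end{align}
Suppose that $\gamma$ is an inner cell and that $\gamma+2$ includes a link $\lambda$, a cell, and a link $\lambda'$, in consecutive positions. The two links have values $(a,b)$ and $(b,b')$ with $\chi(a)\neq\chi(b)$. By~\eqref{r:one}, the intervals $\lambda+1$ and $\lambda'+1$ are included in tokens with different values. But both are included in $\gamma+3$, which by~\eqref{r:three} is included in a single token. This contradiction proves (B).

To obtain a future plan, we modify $\pi_u$. For $0\leq n\leq M$ and $0\leq i\leq M-n$, place a token $\theta^n_i$ with value $\beta_{(n+i)\bmod2}$ on
\[
J(n,\,n+2i+1,\,1)+1.
\]
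For fixed $n$ these tokens abut and lie in $[2n+1,2n+\frac32]$. They split the $\square$-token that follows stage $n$ into two $\square$-tokens, so $T$ is respected. They do not meet any window $\op{2n'}{2n'+\frac12}$, so~\eqref{r:fwd} still holds. The interval $\lambda^n_i+1$ lies in the interior of $\theta^n_i$, which gives~\eqref{r:one}. If $\gamma^n_i$ is inner, then
\[
\gamma^n_i+3=J(n+1,\,n+2i,\,\rho_n)+1
\]
lies in the interior of $\theta^{n+1}_{i-1}$, whose value is $\beta_{(n+i)\bmod2}$. This gives~\eqref{r:three}.

\paragraph{Trigger rules for $P_2$: constants at most $2$.}
Here $p=1$. For each inner $a\in C$ we add
\[
o[x=a]\to\bigvee_{v\in V}\exists o'[x=v].\,\cov_2(o,o').
\]
The timeline $\pi_u$ satisfies these rules by Claim~\ref{cl:layout}(b). In any plan they imply the following condition.
\begin{itemize}
\item[(B$'$)] For each inner cell $\gamma$, there is one token that includes $\tau+1$ for all tokens $\tau\subseteq\gamma+1$.
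\end{itemize}
For $p=1$, conditions (F) and (B$'$) imply (B). Indeed, suppose that $\gamma+1$ includes a link, a cell, and a link in consecutive positions, the links having values $(a,b)$ and $(b,b')$. By (F) and (B$'$), $\out(a,b)=\out(b,b')$. But the first is a cell value of color $\chi(b)$, while the second is $\square$ or a cell value of color $\chi(b')\neq\chi(b)$.

\paragraph{Trigger rules for $P_3$: two state variables.}
Here $p=1$. We add a variable $y$ whose two values $\alpha$ and $\beta$ alternate, with duration constraints $\op{0}{\infty}$, and the rules
\begin{align*}
o[x=a]&\to\exists o'[y=\alpha].\ o\leq^{\st,\st}_{\op{0}{\infty}}o'\wedge o'\leq^{\en,\en}_{\op{0}{\infty}}o&&\text{for all }a\in C,\\
o[x=a]&\to\exists o'[y=\beta].\ \cov_1(o,o')&&\text{for all inner }a\in C.
\end{align*}
Every cell includes an $\alpha$-token, while for an inner cell $\gamma$ the interval $\gamma+1$ is included in a $\beta$-token. So $\gamma+1$ includes no cell, and (B) holds.

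For the converse, use $\pi_u$ for $x$, and let $0<\varepsilon<1-\rho_M$. Give $y$ an $\alpha$-token on each $J(n,n+2i,\varepsilon)$ with $0\leq n\leq M$ and $0\leq i\leq M-n$, and fill the rest of $[0,M+2]$ with $\beta$-tokens. Each cell has an $\alpha$-token in its interior, so the first family of rules holds. For an inner cell $\gamma^n_i$, the center of $\gamma^n_i+1$ is at distance at least $1$ from the centers of the $\alpha$-tokens of stage $n+1$. Since $\rho_n+\varepsilon<1$, the interval $\gamma^n_i+1$ lies in the interior of a $\beta$-token. That token follows the $\alpha$-token inside $\gamma^n_i$, so it starts after $\st(\gamma^n_i)$. Hence the second family holds too, and all witnesses respect the future semantics.

\paragraph{Trigger rules for $P_4$: three quantifiers.}
Here $p=1$. For each inner $a\in C$ we add
\[
o[x=a]\to\bigvee_{v_1,v_2,v_3\in V}\exists o_1[x=v_1]\,\exists o_2[x=v_2]\,\exists o_3[x=v_3].\ \mathcal{C},
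\]
where $\mathcal{C}$ is
\[
o\leq^{\st,\st}_{\op{0}{1}}o_1\ \wedge\ o\leq^{\en,\en}_{\op{1}{\infty}}o_2\ \wedge\ o_1\leq^{\en,\st}_{\op{0}{1}}o_3\ \wedge\ o_2\leq^{\st,\en}_{\op{1}{\infty}}o_3.
\]
Let $\gamma$ be a trigger with witnesses $\sigma_1,\sigma_2,\sigma_3$, and let $\tau\subseteq\gamma+1$ be a token. The first two atoms give $\st(\sigma_1)<\st(\tau)$ and $\en(\tau)<\en(\sigma_2)$, so $\sigma_1<\tau<\sigma_2$. The last two then give
\[
\tau+1\subseteq[\en(\sigma_1)+1,\ \st(\sigma_2)+1]\subseteq\sigma_3.
\]
Thus (B$'$) holds, and so does (B).

In $\pi_u$, for an inner cell $\gamma^n_i$ take the witnesses $\gamma^{n+1}_{i-1}$, $\gamma^{n+1}_i$, and $\gamma^{n+2}_{i-1}$. The first two atoms hold by Claim~\ref{cl:layout}(c). The last two hold by Claim~\ref{cl:layout}(a), applied to the link $\lambda^{n+1}_{i-1}$ between the first two witnesses. The lower bounds $0$ and the future condition hold because the tokens compared belong to successive stages.

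\medskip
In all four cases, a future plan yields $L(\A)\neq\emptyset$ by Claim~\ref{cl:sound}, and an accepted word yields a future plan. The constructions are clearly polynomial. This proves Proposition~\ref{prop:red}, and with it Theorems~\ref{thm:main} and~\ref{thm:three}.
\end{proof}

For $P_1$, the derivation of (F) and (B) used only non-strict inclusions, and it did not use the future semantics. Together with Lemma~\ref{lem:stable}, this gives a stronger form of Theorem~\ref{thm:main}.

\begin{corollary}
For open domains of the form in Theorem~\ref{thm:main}, no algorithm distinguishes the following two cases.
\begin{enumerate}
\item[(i)] There is a future plan that remains one under all sufficiently small perturbations of its end times.
\item[(ii)] There is no plan, even after replacing the intervals in all atoms by their closures (durations remain positive).
\end{enumerate}
\end{corollary}

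\section{Decidability of the remaining case}

The only open classes with $m,w,c\geq1$ that Theorem~\ref{thm:three} leaves unsettled are $\Open(1,1,1)$ and $\Open(1,2,1)$. The second contains the first.

\begin{theorem}\label{thm:dec}
Future TP is decidable for $\Open(1,2,1)$.
\end{theorem}

\begin{corollary}\label{cor:class}
For $m,w,c\geq1$, future TP is decidable for $\Open(m,w,c)$ iff $m=1$, $c=1$, and $w\leq2$.
\end{corollary}

Theorem~\ref{thm:dec} follows from a bound on the length of a shortest plan. Once the number of tokens and their values are fixed, being a future plan is a finite Boolean combination of linear inequalities in the end times, and the satisfiability of such a combination is decidable. It therefore suffices to prove the following.

\begin{proposition}\label{prop:bound}
From $P\in\Open(1,2,1)$ one can compute a number $N_P$ such that, if $P$ has a future plan, then it has one with at most $N_P$ tokens.
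\end{proposition}

\begin{proof}
We attach a word, called a signature, to each position of a shortest future plan. We then show that if a signature is a subsequence of a later one, the tokens in between can be removed.

\paragraph{Faithful maps.}
Every interval of $P$ is one of $\op{0}{1}$, $\op{0}{\infty}$, and $\op{1}{\infty}$. Let $K\geq1$ be an integer larger than all the constants $n$ in the time-point atoms of $P$. The truth of a time-point atom depends only on how the time in question compares with $0,\dots,K$.

For tokens $\sigma\leq\tau$, let $\rel(\sigma,\tau)$ be the set of triples $(e,e',I)$ such that $I$ is one of the three intervals and $e'(\tau)-e(\sigma)\in I$. The \emph{profile} of $\tau$ consists of its value, the set $\rel(\tau,\tau)$, and the results of comparing $\st(\tau)$ and $\en(\tau)$ with $0,\dots,K$.

A map $f$ from a set of tokens of one timeline to the tokens of another is \emph{faithful} if it is strictly increasing, preserves profiles, and satisfies
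\[
\rel(\sigma,\tau)\subseteq\rel(f(\sigma),f(\tau))\qquad\text{whenever }\sigma<\tau.
\]
If $\sigma<\tau$, then every difference $e(\sigma)-e'(\tau)$ is at most $0$ and lies in none of the three intervals. Hence a faithful map preserves all true atoms, as well as the future condition.

\paragraph{Cuts and pivots.}
Let $\pi=\tau_0\cdots\tau_{N-1}$ be a future plan with the least number of tokens, where $\tau_k=[t_k,t_{k+1}]$ and $t_0=0$. By Lemma~\ref{lem:stable}, we may assume that no two of $t_0,\dots,t_N$ differ by an integer. For convenience, append a sentinel token $\tau_N=[t_N,t_N+2]$ with a fresh value. It is neither a trigger nor a witness.

Fix witnesses for every trigger-less rule, and give these tokens pairwise distinct \emph{marks}. The number of marks is at most the number of quantifiers in $P$.

For $1\leq i<N$, \emph{cut} $i$ has \emph{prefix} $\tau_0\cdots\tau_{i-1}$ and \emph{suffix} $\tau_i\cdots\tau_N$. Its \emph{pending points} are the integer $z_i=\lceil t_i\rceil$ and the numbers $t_k+1$ such that $k\leq i$ and $t_k+1>t_i$. There are at most $i+2$ pending points. All lie in $\mathopen{]}t_i,t_i+1]$, and each is in the interior of a suffix token. The tokens that contain a pending point are the \emph{pivots}. They decompose the suffix as
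\[
G_0\,\kappa_1\,G_1\cdots\kappa_n\,G_n,
\]
where $\kappa_1,\dots,\kappa_n$ are the pivots and the \emph{gaps} $G_k$ are possibly empty sequences of tokens. The last pivot $\kappa_n$ contains $t_i+1$. We also denote it by $\eta_i$.

\paragraph{Signatures.}
The \emph{type} of a suffix token $\sigma$ at cut $i$ consists of:
\begin{enumerate}
\item[(1)] its profile, and its mark if it has one;
\item[(2)] the truth values of $\sigma=\tau_i$, of $z_i\in\sigma$, and of $\sigma=\eta_i$;
\item[(3)] the set of triples $\bigl(\text{profile of }\tau,\ \rel(\sigma,\tau),\ [\tau=\eta_i]\bigr)$, where $\tau$ ranges over the tokens with $\tau>\sigma$ and $\tau\geq\eta_i$.
\end{enumerate}
The \emph{summary} $S(G)$ of a gap is the set of subsequences of length at most $3$ of its sequence of types. The \emph{signature} of cut $i$ is the word
\[
W_i=\bigl(\min(\lfloor t_i\rfloor,K),\,S(G_0)\bigr)\ \bigl(\mathrm{type}(\kappa_1),S(G_1)\bigr)\cdots\bigl(\mathrm{type}(\kappa_n),S(G_n)\bigr),
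\]
whose first letter is taken from a separate alphabet. All signatures are words over a finite alphabet $\Gamma$ that can be computed from $P$, and $|W_i|\leq i+3$.

\begin{claim}\label{cl:bad}
There are no $1\leq i<j<N$ such that $W_i$ is a (scattered) subsequence of $W_j$.
\end{claim}

The claim implies the proposition. Consider all finite sequences $U_1,U_2,\dots$ of words over $\Gamma$ in which $|U_i|\leq i+3$ and no word is a subsequence of a later one. They form a finitely branching tree. By Higman's lemma~\cite{Hig52}, every infinite sequence of words over a finite alphabet has a word that is a subsequence of a later one. So the tree has no infinite branch, and it is finite by K\"onig's lemma. Its height $H$ can be computed by exhaustive search, and the claim gives $N\leq N_P:=H+1$.

To prove the claim, suppose that $W_i$ is a subsequence of $W_j$ with $i<j$. We construct a future plan with fewer than $N$ tokens.

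\paragraph{Counterparts.}
Write the suffix at cut $j$ as $G'_0\kappa'_1G'_1\cdots\kappa'_{n'}G'_{n'}$. The embedding matches the two first letters. So it gives a strictly increasing map $\varphi:\{0,\dots,n\}\to\{0,\dots,n'\}$ with $\varphi(0)=0$ such that $G_k$ and $G'_{\varphi(k)}$ have the same summary and, for $k\geq1$, $\kappa_k$ and $\kappa'_{\varphi(k)}$ have the same type. By item~(2), $\varphi(n)=n'$, and the pivot containing $z_i$ is matched with the pivot containing $z_j$.

The \emph{counterpart} of $\kappa_k$ is $\kappa'_{\varphi(k)}$. A \emph{counterpart} of $\sigma\in G_k$ is any token of $G'_{\varphi(k)}$ whose type at cut $j$ equals the type of $\sigma$ at cut $i$. The equality of summaries and the monotonicity of $\varphi$ give two facts.
\begin{itemize}
\item[(C1)] Any one, two, or three suffix tokens at cut $i$ have counterparts that occur in the same strict order.
\item[(C2)] If $\sigma'$ is a counterpart of $\sigma$ and $1\leq k\leq n$, then $\sigma$ precedes, equals, or follows $\kappa_k$ according as $\sigma'$ precedes, equals, or follows $\kappa'_{\varphi(k)}$.
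\end{itemize}

\paragraph{Reparametrizing time.}
For $1\leq k\leq n$, let $Y_k$ be the intersection of the interior of $\kappa'_{\varphi(k)}$ with $\mathopen{]}t_j,t_j+1]$. These are disjoint intervals of positive length, in increasing order. If $z_i\in\kappa_k$, then $z_j$ is an interior point of $Y_k$. Moreover, $t_j+1$ is the greatest point of $Y_n$. We can therefore assign to each pending point $y\in\kappa_k$ of cut $i$ a point $\hat y\in Y_k$, in a strictly increasing way, so that $z_i$ is assigned $z_j$ and $t_i+1$ is assigned $t_j+1$.

Let $h:[t_j,t_j+1]\to[t_i,t_i+1]$ be the increasing piecewise linear bijection with $h(t_j)=t_i$ and $h(\hat y)=y$ for all these $y$. Extend it to $\mathbb{R}$ by $h(t+1)=h(t)+1$. For a token $\sigma$, let $h(\sigma)$ be the token with the same value on the image interval. By construction:
\begin{itemize}
\item[(H)] Every pending point of cut $i$ that lies in $\kappa_k$ is in the interior of $h(\kappa'_{\varphi(k)})$.
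\end{itemize}

Since $h$ is increasing and commutes with the unit shift, it preserves the comparison of time differences with $0$ and with $1$. It also preserves the comparison of times $t\geq t_j$ with $0,\dots,K$. Indeed, if $\lfloor t_i\rfloor<K$, then $z_i=z_j$ by the equality of the first letters, so $h$ fixes every integer. Otherwise, both $t\geq t_j$ and $h(t)\geq t_i$ exceed $K$. Thus $h$ is faithful on the suffix at cut $j$.

Define
\[
\pi'=\tau_0\cdots\tau_{i-1}\ h(\tau_j)\cdots h(\tau_{N-1}).
\]
By item~(2), the counterpart of $\tau_i$ is $\tau_j$, so these two tokens have the same value and $\pi'$ respects the transition function. The duration constraints hold because $h$ preserves profiles. Hence $\pi'$ is a timeline, with $N-(j-i)$ tokens. From now on, ``prefix'' refers to cut $i$.

\paragraph{Constraints across the cut.}
We show the following.
\begin{itemize}
\item[($*$)] Let $\xi$ be a prefix token, $\sigma$ a suffix token at cut $i$, and $\sigma'$ a counterpart of $\sigma$. Then $h(\sigma')$ has the profile of $\sigma$, and $\rel(\xi,\sigma)\subseteq\rel(\xi,h(\sigma'))$.
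\end{itemize}
The statement on profiles follows from item~(1) and the faithfulness of $h$. Let $t_k$, with $k\leq i$, be an endpoint of $\xi$. Let $t$ be an endpoint of $\sigma$, and let $t'$ be the corresponding endpoint of $h(\sigma')$. Both $t$ and $t'$ are at least $t_i$.

First compare them with $t_k$. If $t'=t_k$, then $k=i$, $\sigma'=\tau_j$, and $t'$ is a start time. By item~(2), $\sigma=\tau_i$, and so $t=t_k$. Thus $t>t_k$ implies $t'>t_k$.

Next compare them with $t_k+1$, which differs from $t_i$. If $t_k+1<t_i$, both exceed it. Otherwise $t_k+1$ is a pending point. It lies in the interior of some pivot $\kappa_l$ and, by (H), in the interior of $h(\kappa'_{\varphi(l)})$. By (C2), $t$ and $t'$ lie strictly on the same side of $t_k+1$. This proves ($*$).

\paragraph{The trigger-less rules hold in $\pi'$.}
Marks are distinct and are part of the type. So a marked token in the suffix at cut $i$ is its own counterpart, and in particular it belongs to the suffix at cut $j$. Map the marked prefix tokens to themselves, and map the other marked tokens by $h$. This map is faithful, by ($*$) and the faithfulness of $h$. It therefore provides witnesses in $\pi'$ for all the trigger-less rules.

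\paragraph{The trigger rules hold in $\pi'$.}
Consider first a trigger $h(\tau_k)$ with $k\geq j$. By the future semantics, the witnesses for $\tau_k$ in $\pi$ lie in the suffix at cut $j$. Their images under $h$ are witnesses in $\pi'$.

Now consider a trigger in the prefix, together with its witnesses in $\pi$. Keep the trigger and the witnesses that are in the prefix. At most two distinct witnesses remain. If there is none, we are done. If there is just one, say $\sigma$, replace it by $h(\sigma')$ for a counterpart $\sigma'$, and apply ($*$). If there are two, say $\sigma<\tau$, we distinguish two cases.

\smallskip\noindent\emph{Case $\tau<\eta_i$.}
By (C1), choose counterparts $\sigma'<\tau'$. If $\sigma$ and $\tau$ are not consecutive, apply (C1) to $\sigma$, a token between them, and $\tau$, so that $\sigma'$ and $\tau'$ are not consecutive either. By (C2), $\tau'<\eta_j$. Thus $\sigma$ and $\tau$ lie in $[t_i,t_i+1\mathclose{[}$, while $\sigma'$ and $\tau'$ lie in $[t_j,t_j+1\mathclose{[}$. In both pairs, all endpoint differences are less than $1$. They are all positive, except that the later token starts at the end of the earlier one when the two are consecutive. Hence $\rel(\sigma,\tau)\subseteq\rel(\sigma',\tau')$. The relations with the prefix tokens are preserved by ($*$).

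\smallskip\noindent\emph{Case $\tau\geq\eta_i$.}
Choose a counterpart $\sigma'$ of $\sigma$. By item~(3), there is a token $\tau'$ with $\tau'>\sigma'$ and $\tau'\geq\eta_j$ that has the profile of $\tau$, satisfies $\rel(\sigma',\tau')=\rel(\sigma,\tau)$, and equals $\eta_j$ iff $\tau=\eta_i$. Property ($*$) applies to $\sigma$ and $\sigma'$. If $\tau=\eta_i$, then $\tau'$ is the counterpart of $\tau$, and ($*$) applies to them as well. Otherwise, both $\tau$ and $h(\tau')$ start after $t_i+1=h(t_j+1)$. Their endpoints are then at distance greater than $1$ from every endpoint in the prefix, so they have the same relations with every prefix token.

\smallskip
In both cases, sending $\sigma$ to $h(\sigma')$ and $\tau$ to $h(\tau')$, and fixing the prefix tokens, is a faithful map. The sentinel is never chosen as a replacement, because profiles include values. So the rule is satisfied for this trigger under the future semantics.

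Thus $\pi'$ is a future plan with fewer tokens than $\pi$, a contradiction. This proves Claim~\ref{cl:bad} and Proposition~\ref{prop:bound}.
\end{proof}

The last step is the only one that uses the bound of two quantifiers. With three, a prefix trigger can tie two tokens within one time unit of the cut to a third token beyond that window, and $P_4$ does exactly this. We have not determined the complexity of the decidable case, nor whether Theorem~\ref{thm:main} holds with the delays $1$ and $2$ alone. The domain $P_2$ uses only these two delays, but its rules contain disjunctions.

\end{document}
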